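\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\LOLP}{\mathsf{LOLP}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Mr}{\mathcal{M}_{\mathrm{rev}}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{Sizing Storage from a Finite Record: A Semicircle Law for Reversible Markov Net Generation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A battery that backs a renewable generator is sized from a finite record, but it is expected to ride out lulls longer than any in that record. We determine when this extrapolation is statistically possible. The net generation is a function of an unobserved stationary Markov chain with any finite number of states. The planner knows only a bound $d$ on the deficit, a bound $\tau$ on the relaxation time, a bound on the surplus, and a positive lower bound on the drift. For a target loss of load probability $\delta\to0$, consider the sources that need a battery of at least $\beta d\tau\log(1/\delta)$. If the chain is time-reversible, a record of length $\tau\delta^{-a}$, $0<a\le1$, determines the battery size with vanishing relative error, uniformly over these sources, if and only if $a\ge\kappa(\beta)$. The exponent $\kappa(\beta)$ is $1$ for $\beta\le1/2$, is $2\sqrt{\beta(1-\beta)}$ for $1/2<\beta<1$, and is $0$ for $\beta\ge1$. For smaller $a$ we find the worst-case oversizing that a safe rule must accept, up to an additive $O(\log\log(1/\delta))$. Without reversibility the middle regime disappears: no $a<1$ suffices for $\beta<1$, while for $\beta\ge1$ any fixed relative accuracy is attained with a record whose length does not depend on $\delta$.
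\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{torage} allows an intermittent generator to promise a firm supply. The promise is usually expressed as a small loss of load probability ($\LOLP$), and the battery needed to keep it is decided by rare, long lulls in generation. When the net generation is a known Markov chain with positive drift, this battery is well understood. Building on the theory of fluid queues \cite{AMS,Mitra}, Deulkar, Nair and Kulkarni \cite{DNK} show for time-reversible chains that the $\LOLP$ decays exponentially in the battery size, at a rate $\lambda$ given by an eigenvalue problem. This suggests a battery of size $\log(1/\delta)/\lambda$ for a target $\delta$.

A planner, however, is handed a record and not a Markov chain. The case study in \cite{DNK} fits a twenty state chain to three years of wind data, and that paper closes by calling for sounder stochastic modeling. Fitted chains are known to be capable of misjudging storage needs badly \cite{BK}. This raises questions that precede the choice of a model. How long must the record be before it determines the battery size? Can it be much shorter than the time between outages? And if it is too short, how much extra storage must be bought to make up for the missing data?

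There are plausible arguments in both directions. A weather regime that occurs once in a century leaves no mark on a three year record, which suggests that the record must grow like $1/\delta$. On the other hand, a large battery is drained by a long succession of ordinary events, and these can be studied in a short record. We show that each argument is right in its own range, and that a third regime lies between them.

We use the model of \cite{DNK}, but the state of the chain is hidden and the number of states is unrestricted. The planner knows only bounds on the deficit, the surplus, the drift and the relaxation time. Let $d$ and $\tau$ be the bounds on the deficit and the relaxation time, and write the required battery as $\beta d\tau\log(1/\delta)$. For reversible chains and $\delta\to0$, the worst-case record length needed for a small relative error scales as $\tau\delta^{-\kappa(\beta)}$, where
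\begin{equation}\label{eq:kappa}
\kappa(\beta)=\begin{cases}
1, & 0<\beta\le 1/2,\\
2\sqrt{\beta(1-\beta)}, & 1/2<\beta<1,\\
0, & \beta\ge1 .
\end{cases}
\end{equation}
Thus large requirements are the easy ones to learn. For shorter records we give a sizing rule whose worst-case oversizing is optimal up to an additive $O(\log\log(1/\delta))$. We also show that the semicircular arc in \eqref{eq:kappa} is due to reversibility. For general chains the regime $\beta\ge1$ survives, but no exponent below $1$ suffices for any $\beta<1$.

The same problem has long been studied for buffers in communication networks. Glynn and Torres \cite{GT} show that the empirical tail estimator needs an observation time exponential in the buffer level. Glynn and Zeevi \cite{GZ,ZG} extrapolate from observed maxima under an assumed exponential form of the tail. Estimators of the decay rate are studied in \cite{Duffield,DM}, and estimators of overflow probabilities for an observed chain on a known state space in \cite{PV}. To our knowledge, the optimal record length for a hidden source with an unrestricted number of states was not known. The closest analytic result is due to Brown and Grabovsky \cite{BG}, who find the exact power law for extrapolating a completely monotone function known to a given $L^2$ precision on an interval. Here the sampling noise shrinks with the function, and the error must be compared with an exponentially small value. This leads to a different extremal problem.

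Section~\ref{sec:model} sets up the model and works through a two state example. Section~\ref{sec:main} states the results and reduces the two central theorems to lemmas, which are proved in the appendices. Section~\ref{sec:num} evaluates the resulting formulas.

\section{Model and Preliminaries}\label{sec:model}

Let $\{X(t)\}_{t\in\mathbb R}$ be a stationary, irreducible, continuous-time Markov chain on a finite set $S$, with rate matrix $Q$ and invariant distribution $\pi$. In state $i$ the net generation is $r_i\ne0$, and $r(t):=r_{X(t)}$. The set $S_-=\{i:r_i<0\}$ is non-empty. We call the pair $(Q,r)$ a \emph{source}. Inner products, variances and operator norms for functions on $S$ are taken in $L^2(\pi)$, and $\Pi$ is the projection onto the constants.

Fix $d,g,\tau>0$ and $\Delta_0\in(0,g)$. Let $\M$ be the class of sources, with any number of states, that satisfy
\begin{gather}
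-d\le r_i\le g,\qquad \Delta:=\textstyle\sum_i\pi_ir_i\ge\Delta_0,\nonumber\\
\ip{f}{-Qf}\ge\Var(f)/\tau\quad\text{for all }f:S\to\mathbb R.\label{eq:gap}
\end{gather}
Condition \eqref{eq:gap} says that the relaxation time is at most $\tau$. It implies $\|e^{tQ}-\Pi\|\le e^{-t/\tau}$. Let $\Mr$ consist of the time-reversible sources in $\M$.

The content of a battery of capacity $b$ changes at rate $r(t)$, except that it stays within $[0,b]$. Let $\LOLP(b)$ be the steady state probability that it is empty. This is nonincreasing in $b$. For a target $\delta$, the \emph{requirement} of the source is
\[
b^*:=\inf\{b>0:\LOLP(b)\le\delta\}.
\]
We compare it with a reference size $B$, defined by
\[
L:=\log(1/\delta),\qquad B:=d\tau L .
\]
A lull at full deficit whose length is exponential with mean $\tau$ drains more than $B$ with probability $\delta$.

The planner knows $d,g,\tau,\Delta_0$ and observes the \emph{record} $\{r(t):0\le t\le T\}$. A \emph{rule} maps the record and the target to a size $\hat b$. It is \emph{safe} on a class, at level $\alpha$, if $\PP[\hat b\ge b^*]\ge1-\alpha$ for every source in the class.

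The letters $c,C$ denote positive constants that may change from line to line. They may depend on $d,g,\tau,\Delta_0$ and on the parameters fixed in the statement at hand, but not on $\delta$, $T$ or the source. The same holds for the threshold implicit in ``for small $\delta$''.

\subsection{Two state example}

We first give an informal account of the difficulty. Suppose that a surplus $g$ is interrupted by infrequent lulls of deficit $d$, whose lengths are exponential with mean $\beta\tau$, where $\beta<1$. The requirement is about $\beta B$. In units of $\beta\tau$, a lull has density $p_0(x)=e^{-x}$.

Now consider a rival source with a third state, so that a small fraction $w$ of the lulls have mean $\tau$.\footnote{A slow phase of this kind is used to model multi-day renewable droughts in \cite{Hanser}.} Its lull density is $p_1(x)=(1-w)e^{-x}+w\beta e^{-\beta x}$, and it needs at least about $d\tau(L+\log w)$. We have $|p_1-p_0|\le we^{-\beta x}$, and $(\sqrt{p_1}-\sqrt{p_0})^2$ is bounded by both $(p_1-p_0)^2/p_0$ and $|p_1-p_0|$. Hence, for every $N>0$,
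\begin{equation}\label{eq:example}
\int_0^\infty\!(\sqrt{p_1}-\sqrt{p_0})^2\le w^2\!\int_0^N\! e^{(1-2\beta)x}dx+\frac w\beta e^{-\beta N}.
\end{equation}
A record with $e^N$ lulls cannot separate the two sources when the right side is much smaller than $e^{-N}$.

For $\beta\le1/2$ this allows $w\approx e^{-(1-\beta)N}$. The rival then needs a substantially larger battery unless $N\approx L$. For $\beta>1/2$, the integral on the right of \eqref{eq:example} is dominated by lulls of ordinary length.\footnote{The same factor of two governs the error of empirical moment generating functions; see \cite{RAT}.} The third state now shows itself in the bulk of the data, and \eqref{eq:example} only allows $w\approx e^{-N/2}$. Such a rival is harmless once $N\ge2(1-\beta)L$. What remains to be decided is how well further states can conceal the third one.

\section{Sizing from a Finite Record}\label{sec:main}

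The example suggests treating requirements above and below $B$ separately.

\subsection{Large requirement: A fixed record suffices}

\begin{theorem}\label{thm:large}
For all $\epsilon,\alpha\in(0,1)$ there are $T_0,\delta_0>0$ and a rule that uses a record of length $T_0$, such that the following holds for every source in $\M$. With probability at least $1-\alpha$,
\[
b^*\le\hat b\le(1+\epsilon)\max\{b^*,B\}\quad\text{for all }\delta\le\delta_0 .
\]
\end{theorem}

Reversibility is not needed here, and $T_0$ depends on neither $\delta$ nor the number of states. The reason is that, by \eqref{eq:gap}, a rare set of states is left at a rate of at least about $1/\tau$. It cannot by itself push the requirement much above $B$. The proof is in Appendix~\ref{app:large}.

\subsection{Small requirement: The optimal safety margin}

For $0<a\le1$ and $z\ge0$, define
\[
U_a(z):=\frac1\pi\int_0^a\arccos\min\Big\{1,\frac z{\sqrt{1-y^2}}\Big\}\,dy .
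\]
If $Y,Z$ are two coordinates of a uniform point on the unit sphere in $\mathbb R^3$, then each is uniform on $[-1,1]$, and $U_a(z)=\PP[|Y|\le a,\,Z>z]$. Also, $\PP[|Y|\le a\mid Z=z]$ is nondecreasing on $[0,1)$. It follows that
\begin{gather}
U_a(z)\le\tfrac12(1-z)^+,\ \text{with equality iff }a^2+z^2\ge1,\label{eq:U1}\\
U_a(z)/(1-z)\ \text{is nondecreasing on }[0,1).\label{eq:U2}
\end{gather}
Set
\[
\Phi(\beta,a):=\begin{cases}1-a(1-\beta), & 0<\beta\le1/2,\\ 1-U_a(2\beta-1), & 1/2<\beta<1.\end{cases}
\]
By \eqref{eq:U1}, $\Phi(\beta,a)\ge\beta$, with equality if and only if $a\ge\kappa(\beta)$.

\begin{theorem}\label{thm:upper}
Fix $\alpha\in(0,1)$ and $a\in(0,1]$, and let $T=\tau\delta^{-a}$. There is a rule that is safe on $\Mr$ at level $\alpha$ for small $\delta$ and has the following property. For each $\beta\in(0,1)$, for small $\delta$, and for every source in $\Mr$ with $b^*\le\beta B$,
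\[
\PP\big[b^*\le\hat b\le\Phi(\beta,a)B+C\log L\big]\ge1-\alpha .
\]
\end{theorem}

\begin{theorem}\label{thm:lower}
Fix $\beta\in(0,1)$ and $0<a<\kappa(\beta)$, and let $T=\tau\delta^{-a}$. For small $\delta$ there are two sources in $\Mr$, depending on $\delta$, whose requirements satisfy
\begin{gather*}
\beta B-C\log L\le b_0^*\le\beta B,\\
b_1^*\ge\Phi(\beta,a)B-C\log L,
\end{gather*}
and whose records have laws at total variation distance $o(1)$ as $\delta\to0$.
\end{theorem}

A safe rule must provide for the second source in Theorem~\ref{thm:lower}. It therefore returns at least $b_1^*$, with probability at least $1-\alpha-o(1)$, when the truth is the first source. So $\Phi(\beta,a)B$ is the smallest size that can be certified uniformly over the reversible sources with $b^*\le\beta B$, up to an additive $O(\log L)$. The rule of Theorem~\ref{thm:upper} attains it without being told $\beta$.

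\textit{Connection with the two state example:} For $\beta\le1/2$, the rival in the example is already a worst case. For $\beta>1/2$, the example suggests the exponent $2(1-\beta)$. The true exponent $2\sqrt{\beta(1-\beta)}$ is larger, because $O(L\log L)$ additional states can cancel most of the trace that the slow state leaves in the bulk.

\subsection{General chains: The role of reversibility}

\begin{theorem}\label{thm:nonrev}
Fix $\beta,a\in(0,1)$, and let $T=\tau\delta^{-a}$. The conclusion of Theorem~\ref{thm:lower} holds with $\M$ in place of $\Mr$ and $1-a(1-\beta)$ in place of $\Phi(\beta,a)$. The first source may be taken to have two states.
\end{theorem}

This is proved in Appendix~\ref{app:sources}. To summarize the four theorems, call $(\beta,a)$ \emph{learnable} on a class if some rule with $T=\tau\delta^{-a}$ satisfies $\hat b/b^*\to1$ in probability as $\delta\to0$, uniformly over the sources in the class with $b^*\ge\beta B$.

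\begin{corollary}\label{cor}
Let $\beta>0$ and $a\in(0,1]$. On $\Mr$, the pair $(\beta,a)$ is learnable if and only if $a\ge\kappa(\beta)$. On $\M$, a pair with $a<1$ is learnable if and only if $\beta\ge1$.
\end{corollary}

\begin{IEEEproof}
Theorem~\ref{thm:large} covers $\beta\ge1$, on letting $\epsilon,\alpha\to0$ slowly. If $\beta<1$ and $a\ge\kappa(\beta)$, take the smaller of the sizes from Theorems~\ref{thm:large} and~\ref{thm:upper}. Choose $\beta=\beta_0<\dots<\beta_k=1$ with successive ratios at most $1+\epsilon$. Since $\kappa$ is nonincreasing, $\Phi(\beta_j,a)=\beta_j$ for $j<k$. Hence $b^*\le\hat b\le(1+\epsilon)^2b^*$ with probability at least $1-2\alpha$, for small $\delta$ and all reversible sources with $b^*\ge\beta B$. Again let $\epsilon,\alpha\to0$ slowly.

For necessity, apply Theorem~\ref{thm:lower} or~\ref{thm:nonrev} with a slightly larger $\beta$. Both sources then need at least $\beta B$, and the ratio of their requirements stays away from $1$, while their records are asymptotically indistinguishable.
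\end{IEEEproof}

In the remaining proofs we choose units in which $d=\tau=1$, so that $B=L$. We write $N:=aL$ and $\Phi:=\Phi(\beta,a)$.

\subsection*{Proof of Theorem~\ref{thm:upper}}

The rule fits no Markov chain. It estimates one curve and extrapolates it. Define the cumulative deficit, and its largest past and future increases, by $D_t:=-\int_0^tr(s)\,ds$ and
\[
W_t:=\sup_{s\le t}(D_t-D_s),\qquad M_t:=\sup_{s\ge t}(D_s-D_t).
\]
When $W_t=0$, a battery of any size is full and the surplus is spilled. Let
\[
H(x):=\EE\big[r(0)^+\,\ind\{W_0=0,\ M_0>x\}\big],\qquad x\ge0 .
\]
This is the mean rate of such spills that are followed by a net shortfall of more than $x$. Write $x_\delta(H):=\inf\{x\ge0:H(x)\le\delta\}$.

Let $\theta_0:=\Delta_0/(5(1+g)^2)$. Given $c_1>0$, let $\HH$ be the set of functions $x\mapsto\int e^{-sx}\mu(ds)$ for which
\begin{itemize}
\item $\mu$ is a finitely supported positive measure on $[\theta_0,\infty)$ of mass at most $1$;
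\item if the smallest atom of $\mu$ is at $\lambda<1$, then its mass is at least $c_1(1-\lambda)^{1+g}$.
\end{itemize}

\begin{lemma}\label{lem:curve}
There are $c_1,C_1>0$, depending only on $g$ and $\Delta_0$, such that every source in $\Mr$ satisfies $H\in\HH$ and $|b^*-x_\delta(H)|\le C_1\log L$ for $L\ge2$.
\end{lemma}

Let $\hat W_t,\hat M_t$ be defined like $W_t,M_t$, with $s$ restricted to $[0,T]$. The empirical curve is
\[
\hat H(x):=\frac3T\int_{T/3}^{2T/3}r(t)^+\,\ind\{\hat W_t=0,\ \hat M_t>x\}\,dt .
\]
For nonnegative functions, put $\rho(F,F'):=\int_0^\infty(\sqrt F-\sqrt{F'})^2dx$.

\begin{lemma}\label{lem:conc}
There is $C_2$, depending only on $g$ and $\Delta_0$, for which the following holds. Let $\eta:=C_2(\log T)^2/(\alpha T)$. For large $T$, uniformly over $\Mr$, we have $\PP[\rho(\hat H,H)<\eta]\ge1-\alpha$.
\end{lemma}

\begin{lemma}\label{lem:extrap}
Fix $\beta\in(0,1)$, $a\in(0,1]$ and $K>0$. Suppose $H_0,H_1\in\HH$ satisfy $\rho(H_0,H_1)\le L^Ke^{-N}$ and $x_\delta(H_0)\le\beta L+K\log L$. Then $x_\delta(H_1)\le\Phi L+C\log L$ for small $\delta$.
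\end{lemma}

In the spirit of \cite{DL,LM}, the rule provides for the worst curve that agrees with the data:
\begin{equation}\label{eq:rule}
\hat b:=C_1\log L+\sup\{x_\delta(H'):H'\in\HH,\ \rho(\hat H,H')<\eta\},
\end{equation}
where $\sup\emptyset=0$. On the event of Lemma~\ref{lem:conc}, the true curve is a candidate in \eqref{eq:rule}, so $\hat b\ge b^*$ by Lemma~\ref{lem:curve}. On the same event, every candidate has $\rho(H,H')\le4\eta\le L^3e^{-N}$. If $b^*\le\beta L$, then $x_\delta(H)\le\beta L+C_1\log L$, and Lemma~\ref{lem:extrap} gives the upper bound on $\hat b$. Lemmas~\ref{lem:curve} and~\ref{lem:conc} are proved in Appendix~\ref{app:curve}, and Lemma~\ref{lem:extrap} in Appendix~\ref{app:extrap}.

\subsection*{Proof of Theorem~\ref{thm:lower}}

By a \emph{mixture} we mean a probability density $p(x)=\sum_jw_js_je^{-s_jx}$ on $[0,\infty)$ with finitely many weights $w_j>0$ and rates $s_j\ge\beta$. Let $q:=L^{-3}$. The \emph{star source} of $p$ has a hub with $r=g$, and one leaf with $r=-1$ for each $j$. The chain moves from the hub to leaf $j$ at rate $qw_j$ and returns at rate $s_j/\beta$. Its lulls are thus independent, and each is $\beta$ times a sample from $p$.

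\begin{lemma}\label{lem:star}
For small $\delta$, every star source lies in $\Mr$, and
\[
b^*\ge(\beta/s_j)(L+\log w_j)-C\log L\quad\text{whenever }s_j\le1 .
\]
If $p(x)\le2e^{-x}$ on $[0,L]$, then $b^*\le\beta L$.
\end{lemma}

\begin{lemma}\label{lem:mix}
Fix $\beta\in(0,1)$ and $0<a<\kappa(\beta)$. For small $\delta$ there are mixtures $p_0,p_1$ with $\rho(p_0,p_1)\le e^{-N}$ such that
\begin{itemize}
\item $p_0(x)\le2e^{-x}$ on $[0,L]$, and $p_0$ gives weight at least $1/2$ to the rate $1$;
\item $p_1$ gives weight at least $L^{-C}e^{-(1-\Phi)L}$ to the rate $\beta$.
\end{itemize}
\end{lemma}

These lemmas are proved in Appendices~\ref{app:sources} and~\ref{app:extrap}. They show that the star sources of $p_0$ and $p_1$ have the stated requirements. Each source starts at the hub with probability at least $1-q$, and their sojourns at the hub have the same law. The expected number of lulls begun in $[0,T]$ is at most $qT$, so this number exceeds $T/L$ with probability at most $qL$. Squared Hellinger distance is subadditive over independent samples, so $k$ samples from $p_0$ and from $p_1$ are at total variation distance at most $\sqrt{k\rho(p_0,p_1)}$. Taking $k=\lfloor T/L\rfloor$ and using $T=e^N$, the records are at distance $O(L^{-1/2})$.

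\section{Numerical Illustration}\label{sec:num}

Table~\ref{tab} evaluates the leading terms for $T=\tau\delta^{-1/2}$. For instance, $\tau=1$ day and $\delta=10^{-6}$ give a record of $1000$ days. The table uses no data. It also omits the $O(\log L)$ terms, which need not be negligible at practical targets.

\begin{table}[h]
\centering
\caption{Worst-case oversizing factor of a safe rule, for $a=1/2$ and $\delta\to0$}
\label{tab}
\begin{tabular}{cccc}
\hline
$\beta$ & $\kappa(\beta)$ & On $\Mr$ (optimal) & On $\M$ (lower bound)\\
\hline
0.25 & 1.00 & 2.500 & 2.500\\
0.50 & 1.00 & 1.500 & 1.500\\
0.70 & 0.92 & 1.170 & 1.214\\
0.80 & 0.80 & 1.073 & 1.125\\
0.90 & 0.60 & 1.010 & 1.056\\
0.95 & 0.44 & 1.000 & 1.026\\
\hline
\end{tabular}
\end{table}

Missing data is costly for small requirements, where the target is decided by a single long lull that the record may not contain. Close to the threshold $a=\kappa(\beta)$ it is cheap. At $\beta=0.9$, a margin of about one percent lowers the record exponent for reversible sources from $0.6$ to $0.5$.

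\section{Concluding Remarks}

For hidden reversible sources with known bounds, we have found both the record length that determines the storage requirement and the margin forced by a shorter record. Their leading terms depend on the source only through the ratio of its requirement to $d\tau\log(1/\delta)$. The number of states does not enter, and the bounds on the surplus and the drift affect only the constants.

The results are asymptotic and worst-case, and a source known to have few states may be easier to learn. For non-reversible sources with $\beta<1$, we have only a lower bound on the margin. Finding its exact value, allowing for seasonal variation, and testing the rule \eqref{eq:rule} on wind data are natural next steps.

\appendices

\section{Basic estimates and proof of Theorem~\ref{thm:large}}\label{app:large}

\subsection{Estimates valid for every source in $\M$}

Let $V:=\operatorname{diag}(-r_i)$, whose entries lie in $[-g,1]$. By the Feynman--Kac formula,
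\[
\varphi_\theta(t):=\EE e^{\theta D_t}=\ip{1}{e^{t(Q+\theta V)}1}.
\]
We start with a standard spectral gap bound (cf.\ \cite{Lezaud}). Let $\|f\|=1$ and $y:=\sqrt{\Var f}$. The function $\Delta-r$ has mean zero and is bounded by $1+g$, so
\[
\ip{f}{(Q+\theta V)f}\le-y^2-\theta\Delta_0+3\theta(1+g)y .
\]
At $\theta=\theta_0$ this is at most $-c_0$, where $c_0:=\theta_0\Delta_0/2$. Therefore
\begin{equation}\label{eq:mgf}
\varphi_{\theta_0}(t)\le e^{-c_0t}.
\end{equation}
Since $D$ increases at rate at most $1$, a union bound over the times $\ell,\ell+1,\dots$ gives
\begin{equation}\label{eq:tail}
\PP\Big[\sup_{t\ge\ell}D_t\ge0\Big]+\PP\Big[\inf_{t\le-\ell}D_t\le0\Big]\le Ce^{-c\ell}.
\end{equation}
We write $\ell_0$ for a fixed multiple of $L$ at which the right side is at most $\delta/2$.

Three pathwise observations relate $D$ to the $\LOLP$. First, the energy missing from the battery is at most $W_t$, so for $\theta>0$,
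\begin{equation}\label{eq:up}
\LOLP(b)\le\PP[W_0\ge b]\le e^{\theta(1-b)}\textstyle\sum_{k\ge0}\varphi_\theta(k).
\end{equation}
Second, a cumulative deficit of $b+1$ leaves the battery empty for at least one unit of time, so
\begin{equation}\label{eq:low}
\PP\Big[\sup_{0\le t\le\ell}D_t\ge b+1\Big]\le\ell\,\LOLP(b).
\end{equation}
Third, suppose state $j$ has $r_j=-1$ and exit rate at most $\sigma$. The battery is empty if the chain has spent the last $b$ units of time there, so
\begin{equation}\label{eq:trap}
\LOLP(b)\ge\pi_je^{-\sigma b}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:large}}

Let $\Theta$ be the finite set of numbers $\theta_0(1+\epsilon)^j<1$, $j\ge0$. For $\theta\in\Theta$ put $K_t:=e^{t(Q+\theta V)}$ and
\[
m_\theta(t):=\max_{0\le s\le t}e^{-(1-\theta)(t-s)}\varphi_\theta(s).
\]
By \eqref{eq:gap}, the semigroup $K_t^0:=e^{t(Q+\theta V-\Pi)}$ has norm at most $e^{-(1-\theta)t}$. Duhamel's formula gives
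\[
K_t=K_t^0+\int_0^t\!K^0_{t-u}\Pi K_u\,du=K_t^0+\int_0^t\!K_s\Pi K^0_{t-s}\,ds .
\]
Substitute the second form into the first, and use $\Pi K_s\Pi=\varphi_\theta(s)\Pi$. This yields
\begin{equation}\label{eq:duhamel}
\|K_t\|\le(1+t)^2m_\theta(t).
\end{equation}
We claim that, for a large fixed $t$ and for small $\delta$,
\begin{enumerate}
\item[(A)] $m_\theta(t)\le3e^{-\sqrt t}$ implies $b^*\le(1+\epsilon)L/\theta$;
\item[(B)] $m_\theta(t)\ge e^{-\sqrt t}$ implies $b^*\ge L/((1+\epsilon)\theta)$.
\end{enumerate}

In case (A), \eqref{eq:duhamel} gives $\|K_t\|\le1/2$. Since also $\|K_s\|\le e^s$, the sum in \eqref{eq:up} is bounded in terms of $t$ alone, and the claim follows. By \eqref{eq:mgf}, the conclusion of (A) always holds for $\theta=\theta_0$.

In case (B), let $s$ attain the maximum in $m_\theta(t)$. Then $m_\theta(s)=\varphi_\theta(s)\ge e^{-\sqrt t}$. The bound $\varphi_\theta(s)\le e^{\theta s}$ forces $s\ge(1-\theta)t-\sqrt t$. Since $D_s\in[-gt,t]$, some integer $x$ satisfies
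\[
p:=\PP[D_s\ge x]\ge e^{-\theta x}\varphi_\theta(s)/(Ct)\ge2e^{-\theta x-2\sqrt t}.
\]
Comparison with $p\le e^{-\theta_0x-c_0s}$ shows that $x\ge ct$. Here $c$ and $C$ do not depend on $t$.

Define $Jf(i):=\EE_i[f(X(s));\,D_s\ge x]$. Entrywise $0\le J\le e^{-\theta x}K_s$, so $\|J\|\le Ct^3p$ by \eqref{eq:duhamel}. Let $P:=e^{4(\log t)Q}$. Then $\|P-\Pi\|\le t^{-4}$ and $\Pi J\Pi=p\Pi$, whence $\|PJP-p\Pi\|\le p/4$. Consider the cone of functions whose standard deviation is at most their mean. The operator $PJP$ preserves this cone, and multiplies means on it by at least $p/2$. Thus $\ip{1}{(PJP)^k1}\ge(p/2)^k$, and so
\[
\PP\big[D_{k(s+8\log t)}\ge k(x-8g\log t)\big]\ge e^{-k(\theta x+2\sqrt t)}.
\]
Take $k=\lfloor(L-2\log L)/(\theta x+2\sqrt t)\rfloor$. The right side is at least $L^2\delta$, and the time horizon is $O(L)$. So \eqref{eq:low} gives $b^*\ge k(x-8g\log t)-1$. As $x\ge ct$, this proves (B) when $t$, and then $L$, is large.

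Now fix such a $t$. For $s\le t$, estimate $\varphi_\theta(s)$ by the average of $e^{\theta(D_{u+s}-D_u)}$ over $0\le u\le T-t$. By \eqref{eq:gap} the variance is $O(1/T)$, uniformly over $\M$. Both the estimate and its mean are uniformly Lipschitz in $s$. Chebyshev's inequality on a finite net therefore gives a $T_0$ for which, with probability at least $1-\alpha$, every $m_\theta(t)$, $\theta\in\Theta$, is estimated to within $e^{-\sqrt t}$.

Let $\hat\theta$ be the largest $\theta\in\Theta$ whose estimate is at most $2e^{-\sqrt t}$, or $\theta_0$ if there is none. Set $\hat b:=(1+\epsilon)L/\hat\theta$. By (A), $\hat b\ge b^*$. Either $(1+\epsilon)\hat\theta\ge1$, or (B) applies at $(1+\epsilon)\hat\theta$. In both cases $\hat b\le(1+\epsilon)^3\max\{b^*,L\}$. Replacing $\epsilon$ by $\epsilon/7$ completes the proof.

\section{Properties of the curve $H$}\label{app:curve}

\subsection{Proof of Lemma~\ref{lem:curve}}

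The spectral expansion below is classical for fluid queues \cite{Mitra,Rogers}, and the link between reversibility and mixtures of exponentials is familiar from \cite{Keilson}. The curve $H$ is chosen so that its coefficients are squares.

\emph{Representation.} The operator $A:=-(Q+\theta_0V)$ is self-adjoint, and it is positive definite by Appendix~\ref{app:large}. Diagonalize the forms of $A$ and $V$ simultaneously. By Sylvester's law of inertia, we obtain $|S_-|$ vectors $v_k$ and numbers $\theta_0<\lambda_1\le\lambda_2\le\cdots$ with
\[
-Qv_k=\lambda_kVv_k,\qquad\ip{v_k}{Vv_l}=\ind\{k=l\}.
\]
In particular, $\ip{1}{Vv_k}=0$. The vector $v_1$ maximizes $\ip{f}{Vf}/\ip{f}{Af}$. Replacing a maximizer $f$ by $|f|$ does not decrease this ratio, so we may take $v_1\ge0$.

The form of $V$ is positive definite on the span of the $v_k$, and nonpositive on functions that vanish on $S_-$. Restriction to $S_-$ is therefore a bijection from this span onto $\mathbb R^{S_-}$. Choose $\gamma_k$ so that $\sum_k\gamma_kv_k=1$ on $S_-$.

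Each process $e^{\lambda_kD_t}v_k(X(t))$ is a martingale. Stop it when $D$ first exceeds $x$, at which time $X\in S_-$. The stopped martingale is bounded, and $D_t\to-\infty$. Hence the vector $u_x(i):=\PP_i[M_0>x]$ equals $\sum_k\gamma_ke^{-\lambda_kx}v_k$.

Given $X(0)$, the variables $W_0$ and $M_0$ are independent. By reversibility they have the same conditional law. Put $w:=V(u_0-1)$. This function vanishes on $S_-$, takes values in $[0,g]$, and has mean $\Delta$. Then
\[
H(x)=\ip{w}{u_x}=\ip{u_0}{Vu_x}=\textstyle\sum_k\gamma_k^2e^{-\lambda_kx},
\]
and $H(0)=\ip{u_0}{Vu_0}\le1$.

\emph{The smallest atom.} Suppose $\lambda_1<1$. We have $\|v_1\|^2\ge\ip{v_1}{Vv_1}=1$, and $\Var v_1\le\lambda_1$ by \eqref{eq:gap}. So the mean of $v_1$ is at least $\sqrt{1-\lambda_1}$. The martingale property and $D_t\ge-gt$ give $v_1\ge e^{-gt}e^{tQ}v_1$. Therefore
\[
\gamma_1=\ip{w}{v_1}\ge e^{-gt}\big(\Delta_0\sqrt{1-\lambda_1}-ge^{-t}\big).
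\]
Choosing $e^{-t}=\Delta_0\sqrt{1-\lambda_1}/(2g)$ gives $\gamma_1^2\ge c_1(1-\lambda_1)^{1+g}$. Thus $H\in\HH$.

\emph{Comparison with $b^*$.} The running minimum of $D$ decreases at rate $r(t)^+\ind\{W_t=0\}$. Suppose that $W_0\ge x+1$, and that $D_t>0$ for all $t\le-\ell_0$. During $[-\ell_0,0]$ the running minimum then passes from $-x$ to $-x-1$, and at these record times $M_t\ge-D_t>x$. Markov's inequality, \eqref{eq:tail} and \eqref{eq:up} give
\[
\LOLP(x+1)\le\ell_0H(x)+\delta/2 .
\]
In the other direction, \eqref{eq:tail} and \eqref{eq:low} give
\[
H(b+1)\le g\,\PP[M_0>b+1]\le g\big(\ell_0\LOLP(b)+\delta/2\big).
\]
Since $H(x+y)\le e^{-\theta_0y}H(x)$ and $\ell_0=O(L)$, these two inequalities imply $|b^*-x_\delta(H)|\le C_1\log L$.

\subsection{Proof of Lemma~\ref{lem:conc}}

Let $Y_t:=r(t)^+\ind\{W_t=0,M_t>x\}$, and let $\tilde H(x)$ be its average over $[T/3,2T/3]$. Suppose that $D_s\ge D_{T/3}$ for all $s\le0$, and that $D_s\le D_{2T/3}$ for all $s\ge T$. Then $\hat H$ and $\tilde H$ coincide. By \eqref{eq:tail}, this event has probability at least $1-Ce^{-cT}$.

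Restrict the suprema in $Y_0$ and $Y_t$ to a horizon $t/3$. By \eqref{eq:tail}, this changes them with probability at most $Ce^{-ct}$. The restricted variables depend on intervals that are $t/3$ apart, so their covariance is at most $g^2e^{-t/3}$. Also $\EE[Y_0Y_t]\le gH(x)$. Hence
\[
\Var\tilde H(x)\le\frac CT\int_0^\infty\!\min\{H(x),e^{-ct}\}\,dt\le\frac{CH(x)}T\log\frac e{H(x)}.
\]
The mean of $(\sqrt{\tilde H}-\sqrt H)^2$ is at most $\min\{\Var\tilde H/H,\,2H\}$. Treating $H\ge1/T$ and $H<1/T$ separately, it is at most $\min\{C(\log T)/T,\,2e^{-\theta_0x}\}$. Integration over $x$ gives $\EE\rho(\tilde H,H)\le C(\log T)^2/T$. Markov's inequality completes the proof.

\section{Extrapolating mixtures of exponentials}\label{app:extrap}

Both Lemma~\ref{lem:extrap} and Lemma~\ref{lem:mix} use a Blaschke product, a classical tool for exponential sums \cite{BE}. As is usual in potential theory \cite{ST}, its zeros are placed at the quantiles of a suitable measure.

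\subsection{Choice of the zeros}

For $z,t>0$ let $G(z,t):=\log\big|\frac{t+z}{t-z}\big|$. This increases in $t$ on $(0,z)$ and decreases on $(z,\infty)$. For $0<a<1$ and $n\ge2$, let $\nu$ be the measure on $(0,\infty)$ with density
\[
\frac{d\nu}{dt}=\frac n{\pi^2}\int_0^a\frac{\ind\{t^2+y^2>1\}}{\sqrt{t^2+y^2-1}}\,dy .
\]
It has infinite mass, and its support is $[z_0,\infty)$ with $z_0:=\sqrt{1-a^2}$. For $k\ge1$, define $z_k$ by $\nu([z_0,z_k])=k$.

\begin{lemma}\label{lem:pot}
Let $I(z):=n(a/2-U_a(z))$. With sums over $k\ge1$, and with an absolute constant $C$,
\begin{enumerate}
\item[(i)] $\sum_kG(z,z_k)\le I(z)$ for $0<z\le z_0$;
\item[(ii)] $\sum_{k\ne j}G(z_j,z_k)\le I(z_j)$ for $j\ge1$;
\item[(iii)] $\sum_kG(z,z_k)\ge I(z)-C\log n$ for $z>0$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
For complex $z$ outside $(-\infty,-1]\cup[1,\infty)$,
\[
\frac1\pi\int_1^\infty\log\frac{t+z}{t-z}\,\frac{dt}{\sqrt{t^2-1}}=\arcsin z .
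\]
Indeed, both sides vanish at $0$, and the substitution $v^2=t^2-1$ shows that the left side has derivative $(1-z^2)^{-1/2}$. Take real parts, and pass to the positive real axis by monotone convergence. After rescaling we get
\[
\frac1\pi\int_\zeta^\infty\frac{G(z,t)\,dt}{\sqrt{t^2-\zeta^2}}=\arcsin\min\{1,z/\zeta\},\qquad z,\zeta>0 .
\]
Setting $\zeta=\sqrt{1-y^2}$ and integrating over $y$ gives $\int G(z,t)\,\nu(dt)=I(z)$.

Each cell $[z_{k-1},z_k]$ has unit mass. For (i) and (ii), bound the term for $z_k$ by the integral over the adjacent cell on the side of the evaluation point. These cells are distinct.

For (iii), bound the integral over a cell by the value at its endpoint nearer to $z$. This assigns distinct points $z_k$, $k\ge1$, to all cells except the first cell and the one with $z_{k-1}\le z<z_k$. Each exceptional cell contributes at most $\int_0^\infty\min\{1,\nu(E_v)\}\,dv$, where $E_v:=\{t:G(z,t)>v\}$. The set $E_v$ is an interval whose endpoints have ratio $R=\coth^2(v/2)$. Its mass under $\ind\{t>\zeta\}\,dt/\sqrt{t^2-\zeta^2}$ is at most $\operatorname{arccosh}R$, because $t/\sqrt{t^2-\zeta^2}$ is decreasing. Thus $\nu(E_v)\le Cne^{-v/2}$ for $v\ge1$, and the contribution is at most $C\log n$.
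\end{IEEEproof}

By (ii), $\sum_k1/z_k<\infty$. So the product
\[
\mathcal B(z):=\prod_{k\ge1}\frac{z_k-z}{z_k+z}
\]
is analytic and bounded by $1$ on $\operatorname{Re}z>0$, and it is real for $z>0$.

\subsection{Proof of Lemma~\ref{lem:extrap}}

We write $A\lesssim A'$ for $A\le L^CA'$. Rescale by setting $F_i(x):=H_i(\beta x)=\int e^{-sx}\mu_i(ds)$. Since $H_1$ decays at rate at least $\theta_0$, it is enough to prove
\begin{equation}\label{eq:goal}
F_1(x_1)\lesssim e^{-L},\qquad x_1:=\Phi L/\beta\ge L .
\end{equation}

\emph{Step 1: The observed range.} H\"older's inequality gives $H_0(x)\le H_0(y)^{x/y}$ for $x\le y$. With $y=\beta L+K\log L$ we obtain
\begin{equation}\label{eq:F0}
F_0(x)\lesssim e^{-x},\qquad0\le x\le L .
\end{equation}
Since $F_1$ is decreasing, for $1\le x\le N$ we have
\[
F_1(x)\le\int_{x-1}^xF_1\le2\int_{x-1}^xF_0+2\rho(F_0,F_1)\lesssim e^{-x}.
\]
The bound $F_1(x)\lesssim e^{-x}$ is trivial for $x\le1$.

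Suppose the smallest atom for $H_i$ is at $\lambda<1$. Then $c_1(1-\lambda)^{1+g}e^{-\beta N}\le F_i(N)\lesssim e^{-N}$, so $\lambda\ge1-1/L$ for small $\delta$. Both $\mu_i$ are thus supported on $[\beta',\infty)$, where $\beta':=\beta(1-1/L)$. Consequently,
\begin{equation}\label{eq:beyond}
F_i(x)\lesssim e^{-N-\beta'(x-N)},\qquad x\ge N .
\end{equation}
If $\beta\le1/2$, then $N+\beta(x_1-N)=L$, and \eqref{eq:beyond} proves \eqref{eq:goal}.

From now on let $\beta>1/2$, so that $2\beta'-1\ge c$. On $[0,N]$ use $(F_1-F_0)^2\lesssim e^{-x}(\sqrt{F_1}-\sqrt{F_0})^2$, and beyond $N$ use \eqref{eq:beyond}. This gives
\begin{equation}\label{eq:L2}
\int_0^\infty(F_1-F_0)^2e^x\,dx\lesssim e^{-N}.
\end{equation}

\emph{Step 2: The mass at slow rates.} We show that, uniformly in $\bar s\in[\beta',1)$,
\begin{equation}\label{eq:mass}
\mu_1((0,\bar s])\lesssim e^{-LU_a(\bar z)},\qquad\bar z:=2\bar s-1 .
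\end{equation}
Let $a':=\min\{a,\sqrt{1-\bar z^2}\}$. Then $U_{a'}(\bar z)=U_a(\bar z)$ by \eqref{eq:U1}. Form $\mathcal B$ with the parameters $a'$ and $n=L/2$, so that $\bar z\le z_0$. Define
\[
\Psi(s):=e^{a'L/2}\,\mathcal B(2s-1)^2/s,\qquad\operatorname{Re}s>1/2 .
\]
For real $s>1/2$, Lemma~\ref{lem:pot}(iii) and \eqref{eq:U1} give $0\le\Psi(s)\lesssim e^{L(1-s)^+}$. Hence, by \eqref{eq:F0},
\[
\int\Psi\,d\mu_0\lesssim1+e^LF_0(L)\lesssim1 .
\]
Next, $|\Psi(s)|\le e^{N/2}/|s|$ on the half-plane. By the Paley--Wiener theorem, $\Psi(s)=\int_0^\infty\psi(x)e^{-sx}dx$ for some $\psi$ with $\int_0^\infty|\psi|^2e^{-x}dx\le e^N$. The Cauchy--Schwarz inequality and \eqref{eq:L2} give
\[
\Big|\int\Psi\,d(\mu_1-\mu_0)\Big|=\Big|\int_0^\infty\psi\,(F_1-F_0)\,dx\Big|\lesssim1 .
\]
So $\int\Psi\,d\mu_1\lesssim1$. Since $U_{a'}$ is nonincreasing, Lemma~\ref{lem:pot}(i) gives $\Psi\ge e^{LU_a(\bar z)}$ on $(1/2,\bar s]$. As $\Psi\ge0$ on the rest of the support of $\mu_1$, \eqref{eq:mass} follows.

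\emph{Step 3: Summing over rates.} Write $F_1(x_1)=x_1\int\mu_1((0,s])e^{-sx_1}ds$. Then \eqref{eq:mass} gives
\[
F_1(x_1)\lesssim e^{-x_1}+\sup_{\beta'\le s<1}e^{-LU_a(2s-1)-sx_1}.
\]
Because $(\beta-\beta')x_1\le1$, restricting the supremum to $s\ge\beta$ costs at most a factor $e$. For such $s$, \eqref{eq:U2} gives
\[
LU_a(2s-1)+sx_1\ge L(1-\Phi)\frac{1-s}{1-\beta}+sx_1 .
\]
The right side is affine in $s$. It equals $L$ at $s=\beta$, and $x_1\ge L$ at $s=1$. This proves \eqref{eq:goal}.

\subsection{Proof of Lemma~\ref{lem:mix}}

For $\beta\le1/2$, take the densities of the two state example, with $w=L^{-1}e^{-(1-\beta)N}$. Then $(1-\beta)N=(1-\Phi)L$, and \eqref{eq:example} gives $\rho(p_0,p_1)\le CL^{-1}e^{-N}$.

Now let $\beta>1/2$, and put $z_*:=2\beta-1$. Form the points $z_k$ with the parameters $a$ and $n=L$. The assumption $a<\kappa(\beta)$ says exactly that $z_*<z_0$. Keep the points $z_1,\dots,z_m$ that do not exceed $L$, so that $m\le\nu([z_0,L])\le CL\log L$. Expand in partial fractions:
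\begin{equation}\label{eq:pf}
\frac1{z+z_*}\prod_{k=1}^m\frac{z_k-z}{z_k+z}=\frac{A_*}{z+z_*}+\sum_{j=1}^m\frac{A_j}{z+z_j}.
\end{equation}
The residues satisfy
\begin{align*}
A_*&=\exp\textstyle\sum_{k\le m}G(z_*,z_k),\\
|A_j|&=\frac{2z_j}{z_j-z_*}\exp\textstyle\sum_{k\le m,\,k\ne j}G(z_j,z_k).
\end{align*}
For $t\ge L$ we have $G(z_*,t)\le C/t$ and $d\nu/dt\le CL/t$. The discarded points therefore contribute at most $G(z_*,L)+\int_L^\infty G(z_*,t)\,\nu(dt)\le C$ to $\sum_kG(z_*,z_k)$. Put $s_j:=(1+z_j)/2>\beta$. Since $z_j\ge z_0$, \eqref{eq:U1} gives $U_a(z_j)=(1-s_j)^+$. Lemma~\ref{lem:pot} now yields
\begin{gather*}
L^{-C}e^{-(1-\Phi)L}\le e^{-N/2}A_*\le1,\\
e^{-N/2}|A_j|\le Ce^{-L(1-s_j)^+}.
\end{gather*}

Define
\[
f(x):=L^{-3}e^{-N/2}\Big(A_*e^{-\beta x}+\sum_{j\le m}A_je^{-s_jx}\Big).
\]
On the imaginary axis, \eqref{eq:pf} has modulus $1/|z+z_*|$. By Plancherel's theorem,
\[
\int_0^\infty f^2e^x\,dx=L^{-6}e^{-N}/z_* .
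\]
Write $f=f_1-f_0$, where $f_1$ collects the terms with positive coefficients. Let $p_i:=f_i+(1-\int f_i)e^{-x}$. Since $\int f_i\le C(m+1)L^{-3}=o(1)$, these are mixtures that give weight at least $1/2$ to the rate $1$. The term in $A_*$ gives $p_1$ the required weight at $\beta$. For $x\le L$ we have $e^{-L(1-s_j)^+-s_jx}\le e^{-x}$, so $p_0(x)\le2e^{-x}$ there.

Finally, $p_1-p_0=f-(\int f)e^{-x}$ is an orthogonal projection of $f$ in $L^2(e^xdx)$. Hence
\[
\rho(p_0,p_1)\le\int_0^\infty\frac{(p_1-p_0)^2}{p_0}\,dx\le2\int_0^\infty f^2e^x\,dx\le e^{-N}.
\]

\section{Sources for the lower bounds}\label{app:sources}

\subsection{Proof of Lemma~\ref{lem:star}}

Label the hub $0$. The chain is reversible, with $\pi_j=\pi_0qw_j\beta/s_j\le qw_j$. The drift is thus at least $g(1-q)-q\ge\Delta_0$. Moreover,
\[
\ip{f}{-Qf}=\sum_{j\ne0}\pi_j\frac{s_j}\beta\,(f(j)-f(0))^2\ge\Var f .
\]
So the source lies in $\Mr$. The lower bound on $b^*$ follows from \eqref{eq:trap}.

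Suppose now that $p(x)\le2e^{-x}$ on $[0,L]$. By \eqref{eq:tail} and \eqref{eq:up}, $\LOLP(\beta L)$ is at most $\delta/2$ plus the probability that the chain spends time at least $\beta L$ in the leaves during a window of length $\ell_0$. That time is at most $\beta(\xi_0+\xi_1+\dots+\xi_R)$. Here $\beta\xi_0$ is the remainder of the initial lull, if there is one; $\xi_1,\xi_2,\dots$ have density $p$; $R$ is Poisson with mean $q\ell_0$; and all these variables are independent.

For $x\le L$ we have $\PP[\xi_1>x]\le p(x)/\beta\le Ce^{-x}$ and $\PP[\xi_0>x]\le q\,\PP[\xi_1>x]$. Let $\Sigma:=\sum_{k=0}^R\min\{\xi_k,L\}$. Then
\[
\EE e^\Sigma\le(1+CqL)\,e^{Cq\ell_0L}=1+O(1/L).
\]
The probability in question is at most $\PP[\Sigma\ge L]\le(\EE e^\Sigma-1)/(e^L-1)\le\delta/2$. Thus $b^*\le\beta L$.

\subsection{Proof of Theorem~\ref{thm:nonrev}}

The first source is the star source of $p(x)=e^{-x}$. It has two states, and Lemma~\ref{lem:star} gives the bounds on $b_0^*$. Let $\pi_0,\pi_1$ be the probabilities of the hub and the leaf, so that $\pi_1=q\beta\pi_0$. The rate matrix can be written as $Q_0'+\Pi-\mathrm{Id}$, where $Q_0'$ leaves the leaf at rate $\sigma:=1/\beta-\pi_0$ and enters it at rate $q\beta\sigma$. Note that $0\le\sigma-(1/\beta-1)\le q$.

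For the second source, replace the leaf by $n$ phases and a trap, all with $r=-1$. Under $Q_1'$, the chain moves from the hub to phase $1$ at rate $q\beta\sigma$. It advances through the phases, and from the last phase to the hub, at rate $n/(\beta N)$. It also jumps from every phase to the hub at rate $\sigma$. The trap is isolated. A lull started from the hub therefore lasts $\min\{E,\Gamma\}$, where $E$ is exponential with rate $\sigma$ and $\Gamma$ is an independent Erlang variable with mean $\beta N$. Choose $n$ so large that $\EE e^{-\Gamma/\beta}\le2e^{-N}$.

Let $\omega:=\EE e^{-\sigma\Gamma}$. By Jensen's inequality, $\omega\ge ce^{-(1-\beta)N}$. Since $\EE\min\{E,\Gamma\}=(1-\omega)/\sigma$, the matrix $Q_1'$ has an invariant distribution with mass $\pi_0$ on the hub, $\pi_1(1-\omega)$ on the phases, and $\pi_1\omega$ on the trap. With $\Pi$ defined by this distribution, the second source has rate matrix $Q_1'+\Pi-\mathrm{Id}$. It is irreducible, and it has the same drift as the first source. It satisfies \eqref{eq:gap} because $\ip{f}{-Q_1'f}\ge0$. The trap is left at rate at most $1$, so \eqref{eq:trap} gives
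\[
b_1^*\ge L-(1-\beta)N-C\log L .
\]

It remains to couple the records. Each chain follows $Q_i'$, and is redrawn from its invariant distribution at the points of a unit rate Poisson process. Use the same points for both chains, the same decisions between hub and deficit at each draw, and the same sojourns at the hub. We regard a draw into a deficit state, including the draw at time $0$, as starting a new lull.

Under $Q_0'$, every lull lasts $E$. Under $Q_1'$, a lull started from the hub lasts $\min\{E,\Gamma\}$. A lull started by a draw has the stationary residual density $\sigma e^{-\sigma x}\PP[\Gamma>x]$, with the remaining mass $\omega$ at infinity. It can thus be realized as $E$ if $E<\Gamma$, and as $\infty$ otherwise.

Use the same $E$ for corresponding lulls. The records then agree unless some lull of the first source outlasts its $\Gamma$ without a redraw. For a given lull, this has probability $\EE e^{-(\sigma+1)\Gamma}\le2e^{-N}$. The expected number of lulls in $[0,T]$ is at most $CqT$. The total variation distance is therefore at most $Cq$, which tends to zero.

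\end{document}
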